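# CAVR: Certified Accelerated Variance Reduction and a Matching Lower Bound at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of ASVRG and related accelerated variance reduced methods hold in expectation. This paper determines how far they can be strengthened to guarantees that hold with probability $1-\delta$. Consider $n$ convex $L$-smooth components, initial distance $R$ and accuracy $\varepsilon$, and put $K=LR^2/\varepsilon$. We prove that the oracle complexity over all randomized algorithms is
$$\Theta\Big(\min\Big\{n\sqrt K,\ \sqrt{nK}+\big(n^2K\log(1/\delta)\big)^{1/3}\Big\}\Big),$$
up to an additive $O(n\log\log n)$ in the upper bound. Thus confidence is free until $\log(1/\delta)$ reaches the number of passes over the data. The cost then grows as a cube root until it meets the deterministic complexity. We also obtain matching bounds for strongly convex objectives with any condition number. A one-dimensional example shows that ASVRG itself loses a factor $\sqrt{\min\{n,\log(1/\delta)\}}$, whatever its step size.

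## 1. Introduction

We study the composite finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where each $f_i$ is convex and $L$-smooth and $g$ is $\mu$-strongly convex, $\mu\ge0$. Variance reduced methods such as SVRG (Johnson and Zhang, 2013) and SARAH (Nguyen et al., 2017) combine occasional full gradients with many sampled ones. Katyusha (Allen-Zhu, 2018a) accelerates SVRG with two momentum terms. ASVRG (Shang et al., 2018) needs only one. Given a snapshot $\tilde x$, it performs $m$ updates
$$x_t=\tilde x+\omega(y_t-\tilde x),\qquad y_{t+1}=\operatorname{prox}_{\frac\eta\omega g}\Big(y_t-\frac\eta\omega\big[\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde x)+\nabla f(\tilde x)\big]\Big),\tag{2}$$
and takes the average of $x_1,\dots,x_m$ as the next snapshot.

For non-strongly convex (non-SC) problems, these methods reach expected error $\varepsilon$ with $O(n\log(1/\varepsilon)+\sqrt{nK})$ component gradients, after a regularization reduction. Song et al. (2020) and Carmon et al. (2022) reduced the first term to $n\log\log n$. Woodworth and Srebro (2016) proved that the second term is necessary, and that deterministic methods need $\Omega(n\sqrt K)$ gradients. For strongly convex (SC) problems, see also Agarwal and Bottou (2015) and Hannah et al. (2018).

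The gain of $\sqrt n$ therefore comes from randomness, and it must vanish as the permitted failure probability $\delta$ tends to zero. The usual routes to high probability are Markov's inequality and independent repetition (e.g., Richtárik and Takáč, 2014). Repetition multiplies the cost by $\ell:=\log(1/\delta)$, and the general boosting scheme of Davis et al. (2021) also has such a factor. To our knowledge, the complexity between constant $\delta$ and $\delta=0$ has not been determined for Problem (1).

**Our Contributions.** We determine this complexity for every $\delta\le1/3$. Table 1 compares the results.

- We prove a lower bound for all randomized algorithms, with no span assumption and no restriction on the query points. It contains the new term $(n^2K\ell)^{1/3}$.
- We give a method, CAVR, that matches it up to absolute constants once the number of passes exceeds $C\log\log n$. CAVR tests every epoch before applying momentum, so it also carries an error bound that is valid on every run.
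- We show that the non-SC algorithm of Shang et al. needs $\Omega(\sqrt{nK\min\{\ell,n\}})$ gradients. For $K=n^3$ and $\ell=n$ this is $n^{5/2}$, whereas the optimum is $n^2$.

**Table 1.** Oracle complexities at confidence $1-\delta$, omitting additive warm-up terms. Here $\kappa=L/\mu$ and $H=\log(\mu R^2/\varepsilon)$. The last row is understood as a minimum with the first.

| | SC, $\kappa\ge n$ | non-SC |
|---|---|---|
| Deterministic acceleration | $O(n\sqrt\kappa\,H)$ | $O(n\sqrt K)$ |
| Katyusha or ASVRG, with Markov's inequality or repetition | $O(\sqrt{n\kappa}\,(H+\ell))$ | $O(\ell\sqrt{nK})$ |
| **Optimal (this paper)** | $\Theta\big(\sqrt{n\kappa}\,H+(n^2\kappa H^2\ell)^{1/3}\big)$ | $\Theta\big(\sqrt{nK}+(n^2K\ell)^{1/3}\big)$ |

## 2. Preliminaries

Norms are Euclidean, and $\operatorname{prox}_h(y)=\arg\min_x\{h(x)+\frac12\|x-y\|^2\}$. The starting point is the origin.

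**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The function $g$ is closed, proper and $\mu$-strongly convex with $\mu\ge0$, and $F$ has a minimizer $x^\star$ with $\|x^\star\|\le R$.

An algorithm knows $g$ and all parameters. One oracle call $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. For an integer $S\ge1$ and $0<\delta\le1/3$, let $\mathcal E(S,\delta)$ be the infimum of all $\varepsilon$ with the following property: in every dimension, some randomized algorithm makes at most $nS$ calls and returns $\hat x$ with
$$\Pr[F(\hat x)-F(x^\star)>\varepsilon]\le\delta\quad\text{on every instance.}$$

Our bounds use the quantities
$$\beta=\beta(S):=L\min\Big\{1,\ \frac1n+\frac{\ell}{nS}\Big\},\qquad \Psi(\beta,N):=\frac{\beta R^2}{N^2}\Big(1+\sqrt{\mu/\beta}\Big)^{-N}.\tag{3}$$
Up to a constant factor in $N$, $\Psi(\beta,N)$ is the error of $N$ accelerated full-gradient steps when $f$ is $\beta$-smooth.

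Let $V(x,x')=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2$. Its square root obeys the triangle inequality. For $\xi\in\partial F(x)$ and $\xi'\in\partial F(x')$, Theorem 2.1.5 of Nesterov (2004), applied to each $f_i$, gives
$$F(x')\ge F(x)+\langle\xi,x'-x\rangle+\frac{V(x,x')}{2L},\qquad \langle\xi-\xi',x-x'\rangle\ge\frac{V(x,x')}L.\tag{4}$$

## 3. Certified Accelerated Variance Reduction

### 3.1 Momentum and Acceptance Test

ASVRG changes its momentum anchor only at snapshots, where it pays for an exact gradient anyway. CAVR uses the same coupling $\tilde x+\omega(z-\tilde x)$, and uses the exact gradient to decide whether to keep the epoch.

An epoch proposes a point $x$ and a subgradient $\xi\in\partial F(x)$. It is accepted if
$$\|\lambda\xi+x-y\|\le\rho(x),\qquad \rho(x):=\Big(\|x-y\|^2+\frac\lambda MV(x,\tilde x)\Big)^{1/2}.\tag{5}$$
Without the $V$ term, this is the relative error test of Monteiro and Svaiter (2013). The extra tolerance is the slack that pays for the variance in Katyusha and ASVRG. Carmon et al. (2022) use a similar tolerance in expectation. The recursion for $A$ below follows Song et al. (2020).

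**Algorithm 1** CAVR

**Input:** the number of epochs $Q$ and a confidence parameter $u\ge1$.

**Initialize:** $\hat\beta=L\min\{3,u/n\}$, $A=1/L$, $\tilde x=z=\operatorname{prox}_{g/L}(-\nabla f(0)/L)$.

Repeat $Q$ times:

1. Set $\Gamma=1+\mu A$, $a=\sqrt{A\Gamma/\hat\beta}$ and $\omega=a/(A+a)$.
2. Set $y=\tilde x+\omega(z-\tilde x)$, $\lambda=(1-\omega)/\hat\beta$ and $M=L/(1-\omega)$.
3. Obtain $(x,\xi)$ from Algorithm 2.
4. If (5) holds, set $z\leftarrow(\Gamma z+a\mu x-a\xi)/(\Gamma+a\mu)$, $\tilde x\leftarrow x$ and $A\leftarrow A+a$. Otherwise change nothing.

**Output:** $\tilde x$.

### 3.2 Inner Loop

Test (5) asks for a small subgradient of the proximal subproblem. Reaching it by repeated halving, with a full gradient each time, would lose a logarithmic factor. Instead we follow the path $\lambda'\mapsto\operatorname{prox}_{\lambda'F}(y)$, doubling $\lambda'$ at each stage. No stage computes a full gradient, and the stage costs form a geometric series. Geometric sequences of regularized problems also appear in Allen-Zhu (2018b) and Davis et al. (2021).

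Each stage starts with the robust estimator of Nemirovsky and Yudin (1983). A *$(u,B)$-median* of a random vector is computed from $\lceil8u\rceil$ independent averages of $B$ samples each. Around each average, take the smallest closed ball containing more than half of the averages. Return the average whose ball is smallest.

**Algorithm 2** One epoch

**Initialize:** let $J\ge0$ be the least integer with $2^{-J}\lambda M\le1/3$, and put $\lambda_j=2^{j-J}\lambda$. Compute $\nabla f(\tilde x)$ and $\nabla f(y)$, and set
$$x=\operatorname{prox}_{\lambda_0g}(y-\lambda_0\nabla f(y)),\qquad \zeta=(y-x)/\lambda_0-\nabla f(y).$$

For $j=1,\dots,J$:

1. Set $u_j=u+J-j+2$, $B=\lceil144^2M\lambda_j\rceil$, $\eta=1/(72^2u_jM)$ and $m=\lceil4(1+\lambda_j/\eta)\rceil$. Put $h=g+\frac1{2\lambda_j}\|\cdot-y\|^2$.
2. Set $x_0=x$. Let $v_0$ be a $(u_j,B)$-median of $\nabla f_i(x)-\nabla f_i(\tilde x)+\nabla f(\tilde x)$, with $i$ uniform.
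3. For $t=0,\dots,m$, draw $i_t$ uniformly and take the proximal SARAH step
$$x_{t+1}=\operatorname{prox}_{\eta h}(x_t-\eta v_t),\qquad v_{t+1}=v_t+\nabla f_{i_t}(x_{t+1})-\nabla f_{i_t}(x_t).\tag{6}$$
4. Set $x=x_{m+1}$ and $\zeta=(x_m-x_{m+1})/\eta-v_m-(x-y)/\lambda_j$.

**Output:** $x$ and $\xi=\nabla f(x)+\zeta$.

The optimality condition of the proximal step gives $\zeta\in\partial g(x)$ on every run. Hence $\xi\in\partial F(x)$ always holds.

## 4. Complexity Analysis

All proofs are in the appendices. The upper bound rests on the following lemma.

**Lemma 1.** Suppose Assumptions 1 and 2 hold. Every epoch of Algorithm 1, including its test, makes at most $C_0n$ oracle calls, where $C_0$ is an absolute constant. Conditionally on the past, the epoch is rejected with probability at most $e^{-u}$.

### 4.1 Upper Bound

**Theorem 2.** On every run of Algorithm 1, $F(\tilde x)-F(x^\star)\le R^2/(2A)$ at all times. Moreover, there is an absolute constant $C$ such that, for $S\ge C\log\log(4n)$, Algorithm 1 with suitable $Q$ and $u$ attains
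$$\mathcal E(S,\delta)\le\Psi(\beta,S/C).$$

The method can afford to lose half of its epochs. Each epoch therefore needs only confidence $u\approx1+\ell/S$.

### 4.2 Lower Bound

**Theorem 3.** For all $n,S\ge1$, $\mu\ge0$ and $0<\delta\le1/3$,
$$\mathcal E(S,\delta)\ge\Psi(\beta,1000S).$$
When $\mu=0$, this holds even with $g\equiv0$.

The hard function is a chain in which each link belongs to $k$ random components. Its smoothness is of order $kL/n$. With probability at least $4^{-k}$, an algorithm spends half a pass finding the next link. This can happen at every link with probability $e^{-O(kS)}$, which permits $k\approx\ell/S$.

Together, the two theorems say that $S$ passes at confidence $1-\delta$ are worth $\Theta(S)$ accelerated steps on a $\beta(S)$-smooth problem. This holds for every condition number.

### 4.3 Oracle Complexities

**Corollary 4.** In the non-SC case let $K=LR^2/\varepsilon$. In the SC case with $\kappa\ge n$ and $H\ge1$, let $K=\kappa H^2$. Put
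$$T_\star=\min\big\{n\sqrt K,\ \sqrt{nK}+(n^2K\ell)^{1/3}\big\}.$$
The least budget $nS$ that guarantees error at most $\varepsilon$ with probability $1-\delta$ is $\Omega(T_\star)$ and $O(T_\star+n\log\log(4n))$.

**Remark 5.** There are three regimes. For $\ell\le\sqrt{K/n}$, the in-expectation term $\sqrt{nK}$ is unchanged. For $\sqrt{K/n}\le\ell\le n\sqrt K$, the cube-root term dominates. For $\ell\ge n\sqrt K$, randomization does not help.

## 5. A Hard Example for ASVRG

Algorithm 2 of Shang et al. (2018) runs (2) and carries $y$ from one epoch to the next. Epoch $s$ uses $\omega=\omega_{s-1}$, where $(1-\omega_s)/\omega_s^2=1/\omega_{s-1}^2$. We take uniform sampling and, as in their analysis, a fixed epoch length $m$.

**Proposition 6.** Fix any $\eta>0$, $\omega_0\in(0,1]$, and integers $m\ge1$, $S\ge2$ and $1\le k\le n/4$. There is a one-dimensional instance with $g\equiv0$ on which the output after $S$ epochs satisfies
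$$\Pr\Big[F(\tilde x^S)-F(x^\star)\ge10^{-6}\,\frac{kLR^2}{nS^2}\Big]\ge e^{-8km/n}.$$

Take the standard choice $m=\Theta(n)$ and $\ell$ above a constant. With $k$ a small multiple of $\min\{\ell,n\}$, the proposition gives complexity $\Omega(\sqrt{nK\min\{\ell,n\}})$. So no step size gives this algorithm the free confidence of Remark 5.

## 6. Conclusions

The in-expectation rates of ASVRG for smooth components can be attained with a failure probability that is exponentially small in the number of passes. Beyond that level, every algorithm pays a cube root. The optimum is attained by testing epochs and repeating those that fail.

Our lower bound uses high dimension, our upper bound needs $C\log\log n$ passes, and we have not optimized constants. We have not determined the corresponding complexity for the non-smooth cases of Shang et al., where the components are accessed through Moreau envelopes.

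## Appendix A. Proof of Lemma 1

### A1. Two Concentration Bounds

**Lemma 7.** If $\mathbb E\|Y-\mathbb EY\|^2\le\sigma^2$, then a $(u,B)$-median of $Y$ is within $6\sigma/\sqrt B$ of $\mathbb EY$ with probability at least $1-e^{-u}$.

*Proof.* Call an average good if it is within $r=2\sigma/\sqrt B$ of $\mathbb EY$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-u}$. In that event the selected ball has radius at most $2r$ and contains a good average. Its center is therefore within $3r$ of $\mathbb EY$. ∎

**Property 1** (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let $d_t$ be martingale differences in a Euclidean space with $\|d_t\|\le b$, and let $\mathbb E_t$ denote expectation given the history before $d_t$. Then
$$\Pr\Big[\Big\|\sum_td_t\Big\|\ge r\ \text{ and }\ \sum_t\mathbb E_t\|d_t\|^2\le\sigma^2\Big]\le2\exp\Big(-\frac{r^2}{2\sigma^2+2br/3}\Big).$$

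This joint form follows by stopping the martingale before its predictable variation exceeds $\sigma^2$.

### A2. One Stage

**Lemma 8.** Let $h$ be closed and $(1/\lambda)$-strongly convex, and let $M\ge L$ and $u\ge1$. Fix $x_0$, $v_0$ and $s_0\in\partial h(x_0)$, and put $W=\|v_0+s_0\|$. Run (6) with $\eta=1/(72^2uM)$ and $m=\lceil4(1+\lambda/\eta)\rceil$. Let $s=(x_m-x_{m+1})/\eta-v_m$. With probability at least $1-3e^{-u}$,
$$\|\nabla f(x_{m+1})+s\|\le\|v_0-\nabla f(x_0)\|+W/12.$$

*Proof.* If $W=0$, the iterates do not move and the claim is immediate. Otherwise define
$$\theta=\eta M,\quad w_t=(x_t-x_{t+1})/\eta,\quad\Delta_t=v_{t+1}-v_t,\quad q_t=-\langle\Delta_t,w_t\rangle.$$
Since $x_0=\operatorname{prox}_{\eta h}(x_0+\eta s_0)$, we have $\|w_0\|\le W$. Cocoercivity of $\nabla f_{i_t}$ gives $\|\Delta_t\|^2\le\theta q_t$. The map $\operatorname{prox}_{\eta h}$ is $(1+\eta/\lambda)^{-1}$-Lipschitz, so
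$$(1+\eta/\lambda)^2\|w_{t+1}\|^2\le\|w_t+\Delta_t\|^2\le\|w_t\|^2-q_t.$$
Consequently, on every run,
$$\|w_m\|\le e^{-4}W\le W/24,\qquad\sum_{t<m}q_t\le W^2,\qquad\|\Delta_t\|\le\theta W,\qquad0\le q_t\le\theta W^2.$$

Let $\mathbb E_t$ condition on the history before $i_t$ is drawn, which determines $x_{t+1}$. A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence
$$\exp\Big(\sum_{t<m}\frac{\frac12\mathbb E_tq_t-q_t}{\theta W^2}\Big)$$
has expectation at most one. With probability at least $1-e^{-u}$, it follows that
$$\sum_{t<m}\mathbb E_t\|\Delta_t\|^2\le\theta\sum_{t<m}\mathbb E_tq_t\le\theta(2+2u\theta)W^2\le4\theta W^2.$$

Put $Z=\sum_{t<m}(\Delta_t-\mathbb E_t\Delta_t)$. Apply Property 1 with $b=2\theta W$, $\sigma^2=4\theta W^2$ and $r=W/24$. The exponent is at least $1/(72^2\theta)=u$. Thus $\|Z\|\le W/24$ with probability at least $1-3e^{-u}$.

Finally, $v_m-\nabla f(x_m)=v_0-\nabla f(x_0)+Z$, and so
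$$\nabla f(x_{m+1})+s=\big[w_m+\nabla f(x_{m+1})-\nabla f(x_m)\big]-\big[v_0-\nabla f(x_0)\big]-Z.$$
By cocoercivity of $\nabla f$, the first bracket has norm at most $\|w_m\|$. This proves the lemma. ∎

### A3. One Epoch

*Proof of Lemma 1.* Condition on the past. Let
$$p_j=\operatorname{prox}_{\lambda_jF}(y),\qquad\xi_j=(y-p_j)/\lambda_j\in\partial F(p_j),\qquad p=p_J,\qquad\rho=\rho(p).$$
These quantities are now deterministic, although the algorithm does not know them. Adding the optimality inequalities of $p_j$ and $p$ gives $\|p_j-y\|\le\|p-y\|\le\rho$.

For $\xi\in\partial F(x)$, write
$$r_j(x,\xi)=\|\lambda_j\xi+x-y\|=\|\lambda_j(\xi-\xi_j)+x-p_j\|.$$
Expanding the square and using (4) with $M\ge L$,
$$r_j(x,\xi)^2\ge\|x-p_j\|^2+\frac{\lambda_j}MV(x,p_j).\tag{7}$$
By (7) and the triangle inequality, $\rho(x)\ge\rho-r_J(x,\xi)$. Test (5) therefore holds whenever $r_J\le\rho/2$. We show by induction that the pair $(x,\nabla f(x)+\zeta)$ satisfies $r_j\le\rho/2$ after stage $j$.

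*Initialization.* By (7),
$$r_0=\lambda_0\|\nabla f(x)-\nabla f(y)\|\le\tfrac13\|x-y\|\le\tfrac13(r_0+\rho).$$
Hence $r_0\le\rho/2$.

*Stage $j$.* Suppose the incoming pair satisfies $r_{j-1}(x,\xi)\le\rho/2$. Then (7) and the triangle inequality give
$$\|x-y\|\le\tfrac32\rho,\qquad\lambda_{j-1}\|\xi\|\le2\rho,\qquad\|x-p\|\le\tfrac52\rho,\qquad r_j(x,\xi)\le\tfrac52\rho.$$
Also $\lambda_{j-1}\|\xi_J\|\le\rho$. By (4) and the definition of $\rho$,
$$V(x,p)\le M\langle\xi-\xi_J,x-p\rangle\le\frac{15M\rho^2}{2\lambda_{j-1}},\qquad V(p,\tilde x)\le\frac{M\rho^2}{\lambda_{j-1}}.$$
Since $\lambda_j=2\lambda_{j-1}$, we obtain $\sqrt{V(x,\tilde x)}\le6\rho\sqrt{M/\lambda_j}$.

The vector sampled in step 2 has mean $\nabla f(x)$ and variance at most $V(x,\tilde x)$. By Lemma 7, except with probability $e^{-u_j}$,
$$\lambda_j\|v_0-\nabla f(x)\|\le36\rho\sqrt{M\lambda_j/B}\le\rho/4.$$
Now apply Lemma 8 with $s_0=\zeta+(x-y)/\lambda_j$. Here $\lambda_jW\le\frac52\rho+\frac14\rho\le3\rho$. Except with a further probability $3e^{-u_j}$, the outgoing pair satisfies
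$$r_j\le\rho/4+3\rho/12=\rho/2.$$
The total failure probability is at most $\sum_j4e^{-u_j}\le4e^{-u-2}/(1-e^{-1})<e^{-u}$.

*Cost.* The full gradients and the test take $O(n)$ calls. Note that $\lambda M=L/\hat\beta=\max\{1/3,n/u\}$. If $u\ge3n$, then $J=0$ and there are no other calls. Otherwise $\lambda M=n/u$, and $M\lambda_j>1/3$ for $j\ge1$. Stage $j$ then costs $O(u_jM\lambda_j)$, and
$$\sum_{j=1}^Ju_jM\lambda_j\le\frac nu\sum_{i\ge0}(u+i+2)2^{-i}=O(n).\qquad∎$$

## Appendix B. Proof of Theorem 2

*The potential.* Let
$$\Phi=A\big(F(\tilde x)-F(x^\star)\big)+\frac{1+\mu A}2\|z-x^\star\|^2.$$
The initial point minimizes $f(0)+\langle\nabla f(0),w\rangle+\frac L2\|w\|^2+g(w)$. This function is $(L+\mu)$-strongly convex and lies between $F(w)$ and $F(w)+\frac L2\|w\|^2$. Comparing its minimum with its value at $x^\star$ gives $\Phi\le R^2/2$ initially.

Consider an accepted epoch, and mark the new values by $+$. The point $z^+$ minimizes the $(\Gamma+a\mu)$-strongly convex function
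$$G(w)=\frac\Gamma2\|w-z\|^2+a\langle\xi,w-x\rangle+\frac{a\mu}2\|w-x\|^2.$$
Strong convexity of $F$ gives $G(x^\star)\le\frac\Gamma2\|z-x^\star\|^2+a(F(x^\star)-F(x))$. Dropping the last term of $G$ and minimizing gives $G(z^+)\ge a\langle\xi,z-x\rangle-\frac{a^2}{2\Gamma}\|\xi\|^2$. Therefore
$$a\big(F(x)-F(x^\star)\big)+\frac{\Gamma+a\mu}2\|z^+-x^\star\|^2\le\frac\Gamma2\|z-x^\star\|^2+a\langle\xi,x-z\rangle+\frac{a^2}{2\Gamma}\|\xi\|^2.$$
By (4),
$$A\big(F(x)-F(\tilde x)\big)\le A\langle\xi,x-\tilde x\rangle-\frac A{2L}V(x,\tilde x).$$
Add these two inequalities, and use $A^+y=A\tilde x+az$, $a^2/\Gamma=\lambda A^+$ and $A/L=A^+/M$. We obtain
$$\Phi^+-\Phi\le A^+\Big[\langle\xi,x-y\rangle+\frac\lambda2\|\xi\|^2-\frac{V(x,\tilde x)}{2M}\Big]=\frac{A^+}{2\lambda}\big[\|\lambda\xi+x-y\|^2-\rho(x)^2\big]\le0.$$
Rejected epochs leave $\Phi$ unchanged. This proves the first claim.

*Growth of $A$.* Let $b_s$ be the value of $\hat\beta A$ after $s$ accepted epochs. Then $b_0\ge1/n$ and
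$$b_{s+1}\ge b_s+\sqrt{b_s},\qquad b_{s+1}\ge\Big(1+\sqrt{\mu/\hat\beta}\Big)b_s.$$
The first inequality gives $b_s\ge n^{-2^{-s}}$, and hence $b_{s_0}\ge1$ for $s_0=1+\lceil\log_2\log_2(2n)\rceil$. From then on, $\sqrt{b_s}$ grows by at least $1/3$ per step. Use this for $3N$ steps and the second inequality for $N$ more. After $s_0+4N$ accepted epochs, the error is at most $\Psi(\hat\beta,N)$.

*Choice of parameters.* We may assume $C_0\ge1$. Take
$$Q=\lfloor(S-1)/C_0\rfloor,\qquad u=2+2\ell/Q,\qquad N=\lfloor Q/10\rfloor.$$
The algorithm makes at most $nS$ calls. By Lemma 1 and a union bound over subsets of epochs, the probability of at least $Q/2$ rejections is at most
$$2^Qe^{-uQ/2}=(2/e)^Qe^{-\ell}\le\delta.$$
For $C$ large, the hypothesis on $S$ gives $Q\ge10s_0$ and $Q\ge S/(2C_0)$. Hence $Q/2\ge s_0+4N$, $N\ge S/(40C_0)$ and $\hat\beta\le4C_0\beta$.

The function $\Psi$ increases in its first argument. Bernoulli's inequality gives $\Psi(t^2\beta,N)\le\Psi(\beta,N/t)$ for $t\ge1$. Taking $t=2\sqrt{C_0}$ completes the proof. ∎

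## Appendix C. Proof of Theorem 3

We use the quadratic chain of Nesterov (2004) in a random frame, as in Woodworth and Srebro (2016). Links that are revealed only with small probability appear in the stochastic lower bounds of Arjevani et al. (2023). A threshold proportional to $\|x\|$ handles unbounded queries, in the spirit of Garg et al. (2021).

### C1. The Instance

Put $P=2S$ and
$$k=\min\big\{\lceil n/4\rceil,\ \max\{1,\lfloor\ell/(3S)\rfloor\}\big\},\qquad\beta_0=\frac{kL}{8n},\qquad\nu=\max\Big\{\mu,\frac{\beta_0}{(8S)^2}\Big\}.$$
Then $k\ge\frac18\min\{n,1+\ell/S\}$, so $\beta_0\ge\beta/64$.

Let $q\in(0,1)$ solve $q+1/q=2+\nu/\beta_0$. Define $c_j=\alpha(q^j+q^{4P+1-j})$, with $\alpha>0$ chosen so that $\sum_{j=1}^{2P}c_j^2=R^2/4$.

Draw a uniformly random orthonormal frame $e_1,\dots,e_{2P}$ in $\mathbb R^d$. Independently, draw independent uniform $k$-subsets $I_1,\dots,I_{2P}$ of $\{1,\dots,n\}$. For a small $\gamma\in(0,1/(8P)]$, let
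$$\tau_1(x)=c_0-\langle e_1,x\rangle,\qquad\tau_j(x)=\langle e_{j-1}-e_j,x\rangle-\gamma\|x\|\quad(2\le j\le2P),$$
and define
$$f_i(x)=\frac L8\Big[\frac12\sum_{j:\,i\in I_j}\big(\tau_j(x)\big)_+^2+2P\gamma\|x\|^2\Big],\qquad g(x)=\frac\nu2\|x\|^2.\tag{8}$$

*Convexity and smoothness.* For $j\ge2$, write $b_j=e_{j-1}-e_j$ and $\bar x=x/\|x\|$. The gradient of $\frac12(\tau_j)_+^2$ is $(\tau_j)_+(b_j-\gamma\bar x)$, and it is zero at the origin. It is positively homogeneous and Lipschitz on the unit sphere, so it is globally Lipschitz. Where $\tau_j>0$, its derivative is
$$(b_j-\gamma\bar x)(b_j-\gamma\bar x)^{\mathsf T}-\gamma\frac{\tau_j(x)}{\|x\|}(I-\bar x\bar x^{\mathsf T}),$$
and $\tau_j(x)/\|x\|\le\sqrt2$.

The matrix with rows $-e_1,b_2,\dots,b_{2P}$ has norm at most $2$. So the Hessian of the bracket in (8) lies, almost everywhere, between $0$ and
$$\big[(2+\gamma\sqrt{2P})^2+4P\gamma\big]I\preceq6I.$$
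Hence $f_i$ is convex and $(3L/4)$-smooth. If $\mu=0$, then $\nu\le L/4$, so $g$ can be absorbed into every component.

*The minimizer.* Each link belongs to exactly $k$ components. Thus
$$F(x)=\frac{\beta_0}2\sum_{j=1}^{2P}(\tau_j(x))_+^2+\Big(\frac\nu2+\frac{LP\gamma}4\Big)\|x\|^2.$$
The sequence $c_0,\dots,c_{2P}$ is decreasing, $c_{2P+1}=c_{2P}$, and
$$\beta_0(2c_j-c_{j-1}-c_{j+1})+\nu c_j=0\qquad(1\le j\le2P).$$
So $x^\circ=\sum_{j=1}^{2P}c_je_j$ minimizes $F$ when $\gamma=0$. Since $c_{j+1}\ge qc_j$,
$$\sum_{j=P+1}^{2P}c_j^2\ge q^{2P}\sum_{j=1}^Pc_j^2\ge\frac{q^{2P}R^2}8\ge D^2,\qquad D:=\frac{q^PR}3.$$

Strong convexity gives $\|x^\star-x^\circ\|\le\|\nabla F(x^\circ)\|/\nu$. This bound tends to zero with $\gamma$ and depends on neither $d$ nor the frame. Fix $\gamma$ so small that
$$\|x^\star-x^\circ\|\le D/4,\qquad\gamma\sqrt P\,R\le D/4.$$
In particular $\|x^\star\|\le R$, so Assumptions 1 and 2 hold.

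*Points that miss the tail.* Suppose $|\langle e_j,x\rangle|\le\gamma\|x\|/2$ for all $j>P$. If $\|x\|>2R$, then $\|x-x^\star\|\ge R$. Otherwise, projecting onto the span of $e_{P+1},\dots,e_{2P}$ gives $\|x-x^\star\|\ge D/2$. In both cases,
$$F(x)-F(x^\star)\ge\nu q^{2P}R^2/72.$$
Since $q^{-1/2}-q^{1/2}=\sqrt{\nu/\beta_0}$,
$$q^{-1/2}\le1+\sqrt{\nu/\beta_0}\le\Big(1+\frac1{8S}\Big)\Big(1+\sqrt{\mu/\beta}\Big)^8.$$
Using $4P=8S$ and $\nu\ge\beta/(64^2S^2)$, we conclude that
$$F(x)-F(x^\star)\ge\frac{\beta R^2}{72\cdot64^2\,e\,S^2}\Big(1+\sqrt{\mu/\beta}\Big)^{-64S}\ge\Psi(\beta,1000S).\tag{9}$$

### C2. Hidden Directions

Fix an algorithm. By adding dummy calls, assume that it makes exactly $T=nS$ calls.

Run it against an *ideal oracle*, which keeps a counter $r$, initially zero. On a call $(i,x)$, this oracle first increases $r$ by one if $r<2P$ and $i\in I_{r+1}$. It then answers with (8), keeping only the links $j\le r$.

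Treat the output as one more query point. Let $\mathcal G$ be the event that every query point $x$ of the ideal run satisfies
$$|\langle e_j,x\rangle|\le\gamma\|x\|/2\quad\text{for all }j>r,$$
where $r$ is the counter just before that query.

On $\mathcal G$, every link $j\ge r+2$ has $\tau_j(x)\le0$, so it contributes neither value nor gradient. The ideal oracle includes link $r+1$ exactly when the queried component contains it. By induction on the calls, the ideal and true runs coincide on $\mathcal G$.

Condition on the sets $I_j$ and on the algorithm's random seed. The event that the counter equals $r$ before a given query is determined by $e_1,\dots,e_r$. On that event, so is the query point. Given these vectors, each later $e_j$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality and a union bound give
$$\Pr[\mathcal G^c]\le\frac{8P(T+1)}{\gamma^2(d-2P)}.\tag{10}$$

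### C3. Probability of Slow Progress

Extend the ideal run beyond $T$ calls by cycling through the components. Let $N_j$ count the calls made while the counter is $j-1$, including the call that increases it.

Condition on the frame, the seed and $I_1,\dots,I_{j-1}$. This determines $N_1,\dots,N_{j-1}$. It also determines the indices queried next, for as long as they miss $I_j$. The set $I_j$ is still uniform, so the conditional probability of $N_j>t$ is at least
$$\binom{n-t}k\Big/\binom nk\qquad(0\le t\le n).$$

If $k=1$, then $N_1+\dots+N_P$ stochastically dominates a sum of $P$ independent uniform variables on $\{1,\dots,n\}$. That sum is symmetric about $P(n+1)/2>T$. Therefore
$$\Pr[N_1+\dots+N_P>T]\ge1/2>\delta.$$

If $k\ge2$, then $k\le\ell/(3S)$ and $k-1<n/4$. The conditional probability of $N_j>n/2$ is at least
$$\prod_{a=0}^{k-1}\frac{\lceil n/2\rceil-a}{n-a}\ge4^{-k}.$$
Since $\log16<3$, it follows that
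$$\Pr[N_1+\dots+N_P>T]\ge4^{-kP}=16^{-kS}>e^{-\ell}=\delta.$$

In either case, the counter is below $P$ after $T$ calls with probability greater than $\delta$, by a margin independent of $d$ and of the algorithm. Choose $d$ so that (10) is smaller than this margin. Then the true output satisfies (9) with probability greater than $\delta$. By averaging over the frame and the sets, the same holds for some fixed instance. ∎

## Appendix D. Proof of Corollary 4

Let $\phi(S)=LS^2/\beta(S)$ for real $S>0$. This function is continuous and increasing, and $\phi(tS)\ge t^2\phi(S)$ for $t\ge1$. By (3), the solution $S_\star$ of $\phi(S_\star)=K$ satisfies
$$S_\star=\Theta\big(\min\{\sqrt K,\ \sqrt{K/n}+(K\ell/n)^{1/3}\}\big)=\Theta(T_\star/n).$$

If $\mu=0$, then $\Psi(\beta(S),cS)=\varepsilon K/(c^2\phi(S))$ for every $c>0$. Theorems 2 and 3 give the claim.

In the SC case, $\kappa\ge n$ implies $\mu\le\beta(S)$. Put
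$$w=cS\sqrt{\mu/\beta(S)}=cH\sqrt{\phi(S)/K}.$$
Since $2^t\le1+t\le e^t$ on $[0,1]$,
$$\mu R^2w^{-2}e^{-w}\le\Psi(\beta(S),cS)\le\mu R^2w^{-2}2^{-w}.$$
The left side exceeds $\varepsilon=\mu R^2e^{-H}$ when $w\le H/3$. The right side is at most $\varepsilon$ when $w\ge2H$. Theorems 2 and 3 again give the claim. ∎

## Appendix E. Proof of Proposition 6

*A reference run.* First run ASVRG from the origin with every component equal to $-\gamma x$, where $\gamma>0$. Let $\tilde y^s$ be the last value of $y$ in epoch $s$. Define
$$h=m\eta\gamma,\quad c=\frac{m+1}{2m},\quad\theta_s=\frac1{\omega_s},\quad E_s=\tilde y^s-\tilde x^s,\quad D_s=\tilde x^s-\tilde x^{s-1}.$$
Then $\frac12<c\le1$, $\theta_0\ge1$ and $\theta_s^2-\theta_s=\theta_{s-1}^2$. The last identity gives $\frac12\le\theta_s-\theta_{s-1}\le1$.

Within an epoch, $x_t=x_0+t\eta\gamma$. Thus $E_0=0$ and
$$D_s=\omega_{s-1}E_{s-1}+ch,\qquad E_s=(1-\omega_{s-1})E_{s-1}+h(\theta_{s-1}-c).$$
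Multiplying the second recursion by $\theta_{s-1}^2$ and summing,
$$\omega_sE_s=h\sum_{j=0}^{s-1}\frac{\theta_j^2(\theta_j-c)}{\theta_{s-1}^2\theta_s}.$$
Every summand lies in $[0,1]$, so $ch\le D_s\le sh$.

For $s\ge2$ and $j\ge(s-1)/2$, we have $\theta_j-c\ge\theta_j/3$ and $\theta_s\le3\theta_j$. At least $s/2$ summands are therefore at least $1/81$. Together with $D_S\ge h/2$, this gives $D_S\ge Sh/162$ for all $S\ge2$. Hence
$$b:=\tilde x^{S-1}\le S^2h\le162\,SD_S.$$

All snapshots at which a gradient is evaluated are at most $b$. Every inner point of epoch $s$ is at most $\tilde x^s+(1-c)h\le\tilde x^{s+1}$. So the inner points of the first $S-2$ epochs are also at most $b$.

*The instance.* For $k'\in\{k,2k\}$, set
$$f_i(x)=-\gamma x+\frac L2(x-b)_+^2\quad(i\le k'),\qquad f_i(x)=-\gamma x\quad(i>k').$$
The first $S-2$ epochs agree with the reference run. The last two also agree if no index $i\le k'$ is sampled in them. Since $k'/n\le1/2$, this has probability
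$$(1-k'/n)^{2m}\ge e^{-8km/n}.$$
The minimizer is $x^\star=b+a$, where $a=n\gamma/(k'L)$. On this event,
$$F(\tilde x^S)-F(x^\star)=\frac{k'L}{2n}(D_S-a)^2.$$

Take $k'=2k$ if $D_S\ge3n\gamma/(4kL)$, and $k'=k$ otherwise. In both cases,
$$|D_S-a|\ge\tfrac14\max\{D_S,a\}\ge\frac{x^\star}{652\,S}.$$
The numbers $a$, $b$ and $D_S$ are proportional to $\gamma$, so we may choose $\gamma$ to make $x^\star=R$. Since $2\cdot652^2<10^6$, the proposition follows. ∎
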